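# THE SAMPLE COST OF LEARNING HOW TO BE RISK-SENSITIVE: MINIMAX BOUNDS FOR USEFUL AND FAITHFUL RISK MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-sensitive agent can learn which risk functional to apply in each state. The learned risk map should be useful for an outer objective, and the deployed policy should be faithful to that map. We study how many samples the two requirements take together. The setting is a tabular MDP with $S$ states, $A$ actions, horizon $H$ and a generative model. Inner functionals mix conditional value at risk (CVaR) at fixed levels, and outer utility is additive with a penalty for losses. The learner competes with the best map under its worst nearly greedy execution.

For every class of maps, at fixed horizon and accuracy $\varepsilon$, the minimax sample size is $SA+\sum_t d_t\min\{SA,A^t\}$ up to logarithms. Here $d_t$ is the metric entropy of the class at stage $t$, measured at a finer scale in the upper bound than in the lower bound.

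For the class of all stationary state-dependent maps, we also obtain the growth with the horizon. Suppose the smallest CVaR level is $1/\kappa$ for an integer $\kappa\ge2$, $S$ is large, $A\le S$, $A^{H-2}\ge3$ and $\varepsilon\le c/H$. Then the sample size is $S\min\{SA,(\kappa A)^{H-1}\}$, up to factors polynomial in $H$, $1/\varepsilon$ and $\log S$. When the minimum equals $SA$ and $H$ is fixed, it is $\Theta(S^2A/\varepsilon^2)$, the cost of estimating the whole transition model. Utility alone or fidelity alone then needs only $\widetilde O(SA/\varepsilon^2)$ samples. This lower bound holds even when the learner is given an outer-optimal policy.

## 1 INTRODUCTION AND POSITIONING

How much experience does an agent need to learn its own risk preferences? Anonymous (2027) proposes to select a *risk map*, which assigns a local risk functional to each state, by the outer utility of the policy it induces. That work shows on a three-state family that state dependence implements decisions which shared risk cannot. It also distinguishes two learning outcomes. *Utility* asks whether the policy is good. *Fidelity* asks whether the policy follows the selected map under the true dynamics. Its experiments leave data efficiency relative to direct control unresolved, and it lists faithful execution in larger problems as future work.

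Each outcome is inexpensive on its own. At a fixed horizon, about $SA$ simulator calls suffice to optimize the outer objective, or to execute any given map. One might expect the same of the combined task, since the learner must execute only one map and may choose which. We show that this expectation fails by a factor as large as the number of states, and we identify when it fails.

Our contributions are:

- **A law for every class of maps.** At fixed horizon and accuracy, one unit of entropy at stage $t$ costs $\min\{SA,A^t\}$ samples. The bounds agree up to logarithms and a change of entropy scale (Theorem 1).
- **The cost of state dependence.** Under the conditions of Theorem 2, the cost of stationary state-only maps grows with the horizon at exponential rate $\kappa A$ until it reaches the cost of learning the model. Risk aversion multiplies the effective branching factor by $\kappa$.
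- **A procedure attaining the upper bounds.** It keeps the separation of planning, selection and execution, and allocates samples according to reachability and downstream entropy (Section 3).

### 1.1 Positioning in the literature

**Learning under a given functional.** Spectral measures (Acerbi, 2002) and nested valuation (Ruszczyński, 2010) supply the inner objective. With a generative model, sample complexity is nearly linear in $SA$ for expected return (Azar et al., 2013) and for iterated CVaR (Deng et al., 2025). Mortensen & Talebi (2026) study optimized certainty equivalents. In these works the functional is an input. Our lower bounds concern the cost of selecting it.

**Learning for all objectives.** Reward-free learning has cost of order $S^2A$ (Jin et al., 2020). Multi-objective learning has bounds that depend on the number of objectives (Wu et al., 2021; Wang, 2026). Those problems require a good policy for every objective that may later be presented. Their lower bounds do not apply to a learner that picks a single objective for itself.

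**Leader–follower learning.** Selecting a map is a bilevel problem. Gaur et al. (2025) bound the sample complexity of a first-order method for bilevel RL. The closest formulation is that of Bai et al. (2021), who show that exact Stackelberg values cannot in general be attained from finitely many samples. We borrow their pessimistic benchmark and their use of empirical near-best-response sets. For a follower that solves an MDP, they prove an upper bound quadratic in $S$ and leave the optimal dependence open. Their leader chooses among unrelated MDPs, so our results do not settle that question. Here all choices share one MDP.

**Tools.** Bounds of the form $A^H$ times a class complexity go back to the trajectory trees of Kearns et al. (1999). Our hard instances use sparse parity systems that look random locally, an idea from property testing (Bogdanov et al., 2002). Lemma 7 adapts the counting argument of Alon et al. (1997). The new steps are to make the outer objective force a risk map to encode a codeword, and to make fidelity force a search for that codeword.

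## 2 FAITHFUL LEARNING AS A STATISTICAL PROBLEM

### 2.1 Valuation, fidelity and the benchmark

An MDP has $S\ge2$ states, $A\ge2$ actions, stages $t=0,\dots,H-1$ and a known initial law. At a triple $(t,s,a)$, the reward $R\in[-1,1]$ and successor $S'$ have an unknown joint law, which may depend on $t$. One *query* returns an independent sample from a chosen triple. Policies are deterministic and Markov, and there is no discounting.

Fix levels $0<\alpha_1<\dots<\alpha_K=1$, and write $\alpha=\alpha_1$ and $\kappa=1/\alpha$. A *spectrum* is a probability vector $\lambda$ on these levels. Its valuation is

$$\rho_\lambda(Y)=\sum_{j=1}^K\lambda_jC_{\alpha_j}(Y),\qquad C_{\alpha_j}(Y)=\frac1{\alpha_j}\int_0^{\alpha_j}F_Y^{-1}(x)\,dx .$$

The five-base family of Anonymous (2027) has $\kappa=8$, and its two-band family has $\kappa=2$. Constants $c,C>0$ depend only on the levels and may change between occurrences.

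A risk map assigns a spectrum $\lambda_{t,s}$ to each *cell* $(t,s)$. Its nested scores are

$$V_H^\lambda=0,\qquad Q_t^\lambda(s,a)=\rho_{\lambda_{t,s}}\big(R+V^\lambda_{t+1}(S')\mid t,s,a\big),\qquad V_t^\lambda(s)=\max_aQ_t^\lambda(s,a).$$

We keep the outer utility of that work:

$$J(\pi)=\mathbb E_\pi\sum_{t<H}u(R_t),\qquad u(r)=r-5\cdot\mathbf 1\{r<0\}.$$

**Definition 1 (Faithful learning).** *A policy $\pi$ is $\varepsilon$-faithful to $\lambda$ if $Q_t^\lambda(s,\pi_t(s))\ge V_t^\lambda(s)-\varepsilon$ at every cell. Let $J_\varepsilon(\lambda)$ be the smallest utility of such a policy. An $\varepsilon$-solution for a class $\Lambda$ is a map $\lambda\in\Lambda$ together with a policy $\pi$ that is $\varepsilon$-faithful to it and satisfies*

$$J(\pi)\ge\sup_{\lambda'\in\Lambda}J_\varepsilon(\lambda')-\varepsilon .$$

*The sample complexity $N(\Lambda,\varepsilon)$ is the least query budget with which some adaptive, randomized learner returns an $\varepsilon$-solution with probability at least $2/3$ in every MDP.*

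If a map implements $\pi$ with margin greater than $\varepsilon$, then $J_\varepsilon(\lambda)=J(\pi)$. The benchmark therefore covers every policy that the class implements with such a margin. It remains meaningful when scores are nearly tied.

To measure the size of a class, let $g_\lambda(p)$ be the valuation of a Bernoulli$(p)$ reward. The stage-$t$ distance between two maps is

$$\max_s\max_{p\in[0,1]}\big|g_{\lambda_{t,s}}(p)-g_{\lambda'_{t,s}}(p)\big| .$$

The *stage entropy* $d_t(\gamma)$ is the natural logarithm of the largest number of maps in $\Lambda$ whose pairwise stage-$t$ distances are at least $\gamma$.

### 2.2 A sample-complexity law for every class

**Theorem 1 (Arbitrary classes).** *For every nonempty class $\Lambda$ and every $\varepsilon\in(0,1/4]$:*

1. Upper bound:
$$N(\Lambda,\varepsilon)\le\frac{CH^5}{\varepsilon^2}\Big[SA\log(SAH)+\sum_{t<H}d_t\Big(\frac{\varepsilon}{64H^2}\Big)\min\Big\{SA,\frac{H^4(\kappa A)^t}{\varepsilon^2}\Big\}\Big].$$

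2. Lower bound:
$$N(\Lambda,\varepsilon)\ge c\Big[SA+\frac{\varepsilon^2}{\log^2(S/\varepsilon)}\max_{t<H}\,d_t(100H\varepsilon)\min\{SA,A^t\}\Big].$$

*The lower bound also holds for learners allowed to return maps outside $\Lambda$.*

At fixed $H$ and $\varepsilon$, both bounds take the form

$$SA+\sum_{t<H}d_t\min\{SA,A^t\}$$

up to logarithms, each with its own entropy scale. No convexity, product structure or parametric form is assumed of the class.

**Mechanism.** A risk map acts as a set of dials: by valuing a lottery more or less cautiously, it sets the value of the state that offers it. We add decision states, called guards, at which the externally good action scores well only if the dials spell a codeword. Many state–action pairs, called probes, lead randomly to the dials. One probe matches a codeword, and all others are far from every codeword. The good action at one further state is faithful only if the map exploits the matching probe.

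With $d$ dials, the two kinds of probe look alike until order $d$ samples have been drawn from the same probe. There is room for order $\min\{SA,A^t\}$ probes before stage $t$, so the two costs multiply.

### 2.3 State dependence can cost the whole model

Let $\Lambda_{\rm state}$ contain all stationary state-only maps, those with $\lambda_{t,s}=\lambda_s$.

**Theorem 2 (State-only maps).** *Suppose $\kappa\ge2$ is an integer, $S\ge C$, $A\le S$, $A^{H-2}\ge3$ and $\varepsilon\le c/H$. Then:*

1. Lower bound:
$$N(\Lambda_{\rm state},\varepsilon)\ge\frac{cS}{\varepsilon^2}\min\{SA,(\kappa A)^{H-1}\}.$$
*This holds even if the learner is given an outer-optimal policy and may return any risk map.*

2. Upper bound:
$$N(\Lambda_{\rm state},\varepsilon)\le C\min\Big\{\frac{H^5SA(S+\log H)}{\varepsilon^2},\ \frac{H^9S(\kappa A)^{H-1}\log(S/\varepsilon)}{\varepsilon^4}\Big\}.$$

*In particular, for fixed $H$ with $(\kappa A)^{H-1}\ge SA$, the sample complexity is $\Theta(S^2A/\varepsilon^2)$.*

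**Risk aversion adds branching.** On $\kappa$ equally likely outcomes, $C_\alpha$ is the minimum. A chance node can therefore hide a probe as well as a decision node can. The two kinds of node pull in opposite directions, because decisions take maxima. We combine them by making the map also spell the sequence of actions that leads to its chosen probe. This gives $\kappa A$ branches per stage.

Appendix A proves both upper bounds. Appendix B builds the shared parts of the hard instances, and Appendices C and D prove the lower bounds.

## 3 LEARNING A USEFUL AND FAITHFUL MAP

### 3.1 Allocate samples by reachability and downstream entropy

Set

$$\eta=\frac{\varepsilon}{32},\qquad\gamma_0=\frac{\eta}{2H^2},\qquad\xi=\frac{\eta}{12\kappa H^2},\qquad\beta=\frac{\eta^2}{144H^4},\qquad\ell=\log(100SAH).$$

At each stage, fix a largest $\gamma_0$-separated set of stage-$t$ restrictions of maps in $\Lambda$. Round every map, stage by stage, to a nearest member of that set. The rounded maps form a finite *bank*. Their restrictions to the stages after $t$ take at most $e^{D_t}$ values, where $D_t=\sum_{t'>t}d_{t'}(\gamma_0)$.

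Let $\mu_t$ be the law of the stage-$t$ state under uniformly random actions. Estimate it by the frequencies $\widehat\mu_t$ in $\lceil8S\log(12SH)\rceil$ pilot episodes, and put $\bar\mu_t=2\widehat\mu_t+1/S$. Define

$$\nu_t(s)=\min\Big\{1,\frac{(\kappa A)^t\bar\mu_t(s)}{\beta}\Big\},\qquad n_t(s)=\Big\lceil\frac{\ell+\nu_t(s)D_t}{\xi^2}\Big\rceil. \tag{1}$$

Draw two independent datasets, *inner* and *meta*, each with $n_t(s)$ samples at every triple $(t,s,a)$.

### 3.2 Select pessimistically, then execute on fresh data

1. **Plan.** For each map in the bank, compute nested scores from the inner data. At each cell, call an action *allowed* if its score is within $\varepsilon/2$ of the largest.
2. **Select.** From the meta data, compute the smallest outer utility of a policy that uses only allowed actions. Choose a bank map maximizing this value, and let $\widehat\lambda\in\Lambda$ be a map that rounds to it.
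3. **Execute.** Draw $\lceil\ell/\xi^2\rceil$ fresh samples at every triple. Return $\widehat\lambda$ and its empirical greedy policy.

The inner/meta split comes from Anonymous (2027). Pessimism protects the selected map from a nearly tied action with poor utility. The allocation allows inaccurate scores at cells that have little influence on selection. The last step restores fidelity at every cell, at the price of evaluating one map.

## 4 CONSEQUENCES FOR THE SHARING CLASSES

The table applies Theorem 1 with $K\ge2$, fixed $H$, and fixed $\varepsilon\le(1-\alpha)/(100H)$. Logarithms are suppressed in the last column.

| Class | Stage entropy | Sample complexity |
|---|---|---|
| Global or time-only | $\Theta(1)$ | $SA$ |
| Any bank of $M$ maps | at most $\log M$ | at most $SA+\min\{SA,A^{H-1}\}\log M$ |
| One spectrum for each of $k$ groups of states | $\Theta(k)$ | $SA+k\min\{SA,A^{H-1}\}$ |
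| State-only or state-time, $H\le2$ | $\Theta(S)$ | $SA$ |
| State-only or state-time, $H\ge3$ | $\Theta(S)$ | $S\min\{SA,A^{H-1}\}$ |

For the entropy estimates, a grid on $k$ free spectra gives $d_t(\gamma)\le kK\log(1+1/\gamma)$ by Lemma 1. Choosing between $C_\alpha$ and expectation gives $d_t(\gamma)\ge k\log2$ when $\gamma\le1-\alpha$.

**Two stages conceal the cost.** At $H=2$, state dependence has the same order as shared risk. The separation first appears at $H=3$ with many actions. With two actions, Theorem 2 gives a quadratic lower bound at a horizon logarithmic in $S$.

**Checking is cheaper than finding.** At fixed $H$, Lemma 2(b) estimates all scores of a proposed map, or all outer action values, from $\widetilde O(SA/\varepsilon^2)$ samples. Direct control, execution of a given map and approximate verification all have at most this cost. The additional factor in Theorem 2 belongs to selection.

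## 5 DISCUSSION AND CONCLUSION

State dependence enlarges the set of implementable decisions, and it has a statistical price. In the worst case, finding one valuation rule that supports near-optimal behavior is as costly as estimating every transition law. Sharing spectra across groups of states reduces that price in proportion to the number of groups.

The results are worst-case statements about a generative model. The procedure enumerates a bank that may be exponentially large, so it is not computationally efficient. Polynomial factors in $H$ are not matched. The dependence on $\varepsilon$ is matched only in the saturated regime of Theorem 2. For arbitrary classes and growing horizons, Theorem 1 also leaves a gap between $A^t$ and $(\kappa A)^t$, which Theorem 2 closes for state-only maps.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

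## REFERENCES

C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26(7), 2002.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4), 1997.

Anonymous. Learning how to be risk-sensitive: State-dependent risk functionals for reinforcement learning. Under review at ICLR, 2027.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 2013.

Y. Bai, C. Jin, H. Wang, and C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. In *NeurIPS*, 2021. arXiv:2102.11494.

A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In *FOCS*, 2002.

Z. Deng, S. Khan, and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. In *AISTATS*, 2025. arXiv:2503.08934.

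M. Gaur, U. Singh, A. S. Bedi, R. Pasupathy, and V. Aggarwal. On the sample complexity bounds in bilevel reinforcement learning. arXiv:2503.17644, 2025.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

O. Mortensen and M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.

A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125(2), 2010.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1), 1994.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

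J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In *NeurIPS*, 2021.

## A FORMAL PROOF OF THE UPPER BOUNDS

We use two published concentration results.

- **DKW** (Massart, 1990). An empirical distribution function from $n$ independent samples has uniform error greater than $\xi$ with probability at most $2e^{-2n\xi^2}$.
- **VC bound** (Talagrand, 1994). For a class of sets of VC dimension $d$, order $(d+\log(1/\delta))/\xi^2$ samples estimate all their probabilities within $\xi$, with probability at least $1-\delta$.

### A.1 Spectral valuations

Each $\rho_\lambda$ is monotone and translation equivariant, and $\operatorname{ess\,inf}Y\le C_\alpha(Y)\le\rho_\lambda(Y)\le\mathbb EY$.

**Lemma 1 (Stability).** *Let $Y,Y'$ take values in an interval of length $D$.*

1. *$|\rho_\lambda(Y)-\rho_{\lambda'}(Y)|\le D\max_p|g_\lambda(p)-g_{\lambda'}(p)|$. The maximum is attained at some $p=1-\alpha_j$.*
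2. *$|\rho_\lambda(Y)-\rho_\lambda(Y')|\le\kappa D\|F_Y-F_{Y'}\|_\infty$.*
3. *If $|Y-Y'|\le b+Z$ for a constant $b$ and a bounded $Z\ge0$, then $|\rho_\lambda(Y)-\rho_\lambda(Y')|\le b+\kappa\mathbb EZ$.*

*Proof.* If the interval starts at $y_0$, integrating the quantile function gives

$$\rho_\lambda(Y)=y_0+\int_{y_0}^{y_0+D}g_\lambda(\Pr(Y>x))\,dx,\qquad g_\lambda(p)=\sum_j\lambda_j\frac{(p+\alpha_j-1)_+}{\alpha_j}.$$

The function $g_\lambda$ is $\kappa$-Lipschitz and piecewise linear, with breakpoints $1-\alpha_j$ and $g_\lambda(1)=1$. This proves the first two claims. The same formula gives $\rho_\lambda(Y'+Z)-\rho_\lambda(Y')\le\kappa\mathbb EZ$. Monotonicity and symmetry then give the third. □

### A.2 Accuracy along a family of recursions

Fix $\psi(r)=r$ or $\psi=u$. A *recursion* specifies, at each cell, a spectrum, a nonempty set of actions, and either maximum or minimum. Starting from $W_H=0$, let $q_t(s,a)$ be the specified valuation of $\psi(R)+W_{t+1}(S')$. Let $W_t(s)$ be its specified extremum over the specified actions. Hats denote the same quantities under the empirical laws. All arguments and values lie in $[-6H,6H]$. Put

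$$e_t(s)=\max_a|\widehat q_t(s,a)-q_t(s,a)|,\qquad e_H=0.$$

**Lemma 2 (Uniform accuracy).**

*(a) Suppose $\bar\mu_t\ge\mu_t$ for all $t$, and sample according to (1). Fix a family of recursions whose specifications after stage $t$ take at most $e^{D_t}$ values, for each $t$. With probability at least $24/25$, every member satisfies, for all $\pi$ and $t$,*

$$\mathbb E_\pi\big(e_t(S_t)-\eta\big)_+\le12H^2\beta .$$

*(b) With $\lceil\ell/\xi^2\rceil$ samples per triple, a fixed recursion has $e_t(s)\le\eta$ everywhere with probability at least $49/50$.*

*(c) With $\lceil C(S+\ell)/\xi^2\rceil$ samples per triple, all recursions have $e_t(s)\le\eta$ everywhere with probability at least $24/25$.*

*Proof.* For a given recursion, call $s$ *bad at stage $t$* if, for some action, the empirical and true distribution functions of $\psi(R)+\widehat W_{t+1}(S')$ differ by more than $\xi$. Write $B_t$ for the set of bad states.

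To compare $\widehat q_t$ with $q_t$, first replace the empirical law by the true law, keeping $\widehat W_{t+1}$. By Lemma 1, this costs at most $12\kappa H\xi=\eta/H$ outside $B_t$. It costs at most $12H$ on $B_t$. Then replace $\widehat W_{t+1}$ by $W_{t+1}$, using $|\widehat W_{t+1}-W_{t+1}|\le e_{t+1}$ and the third part of Lemma 1. With $f_t=(e_t-\eta(H-t)/H)_+$, we obtain

$$f_t(s)\le12H\,\mathbf 1_{B_t}(s)+\kappa\sum_a\mathbb E[f_{t+1}(S')\mid t,s,a]. \tag{2}$$

In particular, $e_t\le\eta$ everywhere if no state is bad.

For (a), condition on the samples from stages after $t$. This fixes at most $e^{D_t}$ functions $\widehat W_{t+1}$. For each of them, the states are bad independently. By DKW, state $s$ is bad with probability at most $ze^{-\nu_t(s)D_t}$, where $z=2Ae^{-\ell}=1/(50SH)$. Summing over sets $B$ with $\sum_{s\in B}\nu_t(s)\ge1$ gives

$$\Pr\Big(\sum_{s\in B_t}\nu_t(s)\ge1\Big)\le e^{-D_t}\big((1+z)^S-1\big)\le\frac{e^{-D_t}}{25H}.$$

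Thus, with probability at least $24/25$, this sum is below one for every member and stage. No bad state then has $\nu_t(s)=1$, so (1) yields $(\kappa A)^t\mu_t(B_t)\le\beta$.

Let $\Phi_t=(\kappa A)^t\sum_s\mu_t(s)f_t(s)$. Since $\mu_{t+1}$ is obtained from $\mu_t$ by uniform actions, (2) gives $\Phi_t\le12H\beta+\Phi_{t+1}$. Hence $\Phi_t\le12H^2\beta$. Every policy has $\Pr_\pi(S_t=s)\le A^t\mu_t(s)$, which proves (a).

For (b), the same conditioning bounds the probability of any bad state by $SHz=1/50$.

For (c), consider the sets $\{(r,s'):\psi(r)\le v(s')\}$ with $v\in\mathbb R^S$. Two points with the same successor cannot be shattered, so the VC dimension is at most $S$. The VC bound and a union bound over triples exclude bad states for all continuation functions at once. □

### A.3 Conclusion of the upper-bound proofs

*Proof of Theorem 1, part 1.* If $\mu_t(s)>1/S$, a Chernoff bound gives $\Pr(\widehat\mu_t(s)<\mu_t(s)/2)\le1/(12SH)$. Thus $\bar\mu_t\ge\mu_t$ everywhere with probability at least $11/12$. Condition on such a pilot sample.

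*Planning.* Apply Lemma 2(a) to the bank and the inner data. Fix $\lambda\in\Lambda$. By Lemma 1, rounding changes its true scores by at most $2H^2\gamma_0=\eta$. Call a cell *exceptional* if the rounded map has $e_t(s)>2\eta$ there. At other cells, the empirical scores are within $3\eta\le\varepsilon/8$ of $Q^\lambda$. At those cells, every $\varepsilon/4$-greedy action for $Q^\lambda$ is allowed, and every allowed action is $\varepsilon$-greedy.

By Markov's inequality, any policy visits an exceptional cell with probability at most $12H^3\beta/\eta$. Changing a policy only at exceptional cells therefore changes its utility by at most $144H^4\beta/\eta=\eta$. Let $U(\lambda)$ be the smallest true utility of a policy using allowed actions. The two inclusions above imply

$$J_\varepsilon(\lambda)-\eta\le U(\lambda)\le J_{\varepsilon/4}(\lambda)+\eta. \tag{3}$$

*Selection.* The value $U(\lambda)$ is the initial expectation of a recursion with $\psi=u$, expectation at every cell, and minimum over allowed actions. Given the inner data, its specification after stage $t$ depends only on the rounded map after stage $t$. Lemma 2(a) therefore applies to the meta data. All values $U(\lambda)$ are estimated within $\eta+12H^2\beta\le2\eta$. With (3), this gives

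$$J_{\varepsilon/4}(\widehat\lambda)\ge\sup_{\lambda\in\Lambda}J_\varepsilon(\lambda)-6\eta .$$

*Execution.* By Lemma 2(b), the returned policy is $2\eta$-faithful to $\widehat\lambda$. Since $2\eta\le\varepsilon/4$ and $6\eta\le\varepsilon$, the output is an $\varepsilon$-solution. The total failure probability is at most $1/12+2/25+1/50<1/3$.

*Queries.* Since $\sum_s\bar\mu_t(s)=3$, for every $t'>t$ we have

$$A\sum_s\nu_t(s)\le\min\{SA,\,3(\kappa A)^{t'}/\beta\}.$$

Insert $D_t=\sum_{t'>t}d_{t'}(\gamma_0)$ into (1) and sum. Including the pilot and execution samples, the total is at most

$$\frac{CH}{\xi^2}\Big[SA\ell+\sum_{t'}d_{t'}(\gamma_0)\min\{SA,(\kappa A)^{t'}/\beta\}\Big].$$

This is the stated bound. □

*Proof of Theorem 2, part 2.* For the first term, use the uniform allocation of Lemma 2(c) for the inner and meta data. The preceding argument is unchanged, and $A\le S$ gives $S+\ell\le C(S+\log H)$. For the second term, apply Theorem 1 with $d_t(\gamma_0)\le SK\log(1+1/\gamma_0)$, using $A\le S$ and $H\le1/\varepsilon$. □

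## B COMPONENTS OF THE HARD INSTANCES

### B.1 A code that is hard to recognize from samples

Fix $k\ge1$ and put $m=8k$. Each *check* $e\in[m]$ lists three variables $j_1,j_2,j_3\in[k]$, possibly with repetition. For $y\in\{0,1\}^k$, set $(Gy)_e=y_{j_1}\oplus y_{j_2}\oplus y_{j_3}$. The vectors $Gy$ are *codewords*. Write $\operatorname{dist}$ for relative Hamming distance.

**Lemma 3 (Sparse code).** *The checks can be chosen so that any $r=\lfloor k/120000\rfloor$ rows of $G$ are linearly independent over $\mathbb F_2$. There is also a word $w^\circ$ at distance at least $1/4$ from every codeword.*

*Proof.* Choose all listed variables independently and uniformly. If $j$ rows sum to zero, their $3j$ positions can be paired so that paired positions hold the same variable. This has probability at most $(3j/k)^{3j/2}$. The probability of a dependence among at most $r$ rows is thus at most

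$$\sum_{j=1}^r\binom{8k}{j}\Big(\frac{3j}k\Big)^{3j/2}\le\sum_{j=1}^r\big(114\sqrt{j/k}\big)^j\le\sum_{j\ge1}3^{-j}<1 .$$

By Hoeffding's inequality, a uniform word is within distance $1/4$ of a given codeword with probability at most $\exp(-m/8)=\exp(-k)$. There are at most $2^k$ codewords, so $w^\circ$ exists. □

For uniform $y$, call $Gy$ a *planted word* and $Gy\oplus w^\circ$ a *null word*. Every null word is at distance at least $1/4$ from every codeword.

For $\theta\in(0,1]$, a *$\theta$-observation* of a word $w$ is a pair $(e,b)$. The check $e$ is uniform, and the bit $b$ equals $w_e$ with probability $(1+\theta)/2$.

**Lemma 4 (Indistinguishability).** *There is an absolute $c_1>0$ with the following property. Draw one word and then $T=\lfloor c_1k/\theta^2\rfloor$ conditionally independent $\theta$-observations of it. The laws of the observations for a planted word and a null word differ by at most $1/20$ in total variation.*

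*Proof.* Condition on the sequence of checks, and let $e$ occur $T_e$ times. Let $\delta_e$ be the total variation distance between the laws of its observed bits under $w_e=0$ and $w_e=1$. We have $\delta_e\le2\theta\sqrt{T_e}$. For $\theta\le1/2$ this follows from Pinsker's inequality, since one bit has divergence at most $4\theta^2$. For $\theta>1/2$ it is immediate.

Write each of the two laws as a mixture of their common part, with weight $1-\delta_e$, and a remainder. Call $e$ *revealed* if the remainder is used. The revealed set is independent of $w$. Given this set, the data depend on $w$ only through its revealed coordinates. If there are at most $r$ of them, they are uniform in both cases by Lemma 3.

By Markov's and the Cauchy–Schwarz inequalities, more than $r$ checks are revealed with probability at most

$$\frac{\sum_e\delta_e}{r+1}\le\frac{2\theta\sqrt{mT}}{k/120000}\le240000\sqrt{8c_1}.$$

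Choose $c_1$ to make this at most $1/20$. □

### B.2 Locating one distinguished source

**Lemma 5 (Search).** *Consider $n\ge2$ mutually independent streams of observations. World $0$ fixes a law for each stream. World $i\in[n]$ changes only stream $i$, and changes the law of its first $T$ entries by at most $1/20$ in total variation. Suppose an adaptive procedure reads each stream in order, always reads at most $N$ entries in total, and outputs $i$ with probability at least $3/5$ in each world $i$. Then $N\ge n(T+1)/20$.*

*Proof.* Let $N_i$ count the entries read from stream $i$. Couple worlds $0$ and $i$ with the same internal randomness and the same other streams. Couple the first $T$ entries of stream $i$ maximally. Then

$$\tfrac35\le\Pr\nolimits_0(\text{output }i)+\Pr\nolimits_0(N_i>T)+\tfrac1{20}.$$

Summing over $i$ gives $11n/20\le1+N/(T+1)$. Now use $1\le n/2$. □

In the code-based instances below, all laws are known except those of $n$ triples, the *probes*. Probe $i$ has a word $w_i$, and its outcome is a known randomized function of one $\theta$-observation of $w_i$. The words are independent. One is planted and the rest are null, while in world $0$ all are null. By Lemmas 4 and 5,

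$$\text{locating the planted probe with probability }3/5\text{ takes at least }c\,nk/\theta^2\text{ queries.} \tag{4}$$

### B.3 Dials and guards

Fix a stage $h\le H-1$ with $A^{h-1}\ge3$, a probability $p$, and values $0\le v_-<v_+\le1$ with $\Delta=v_+-v_->30\varepsilon$. Unspecified rewards are zero, and unspecified cells are self-loops. Spare actions duplicate a specified action.

A *dial* is a state that stays in place and pays a Bernoulli$(p)$ reward at stage $h$. At all stages up to $h$, dial $x$ has value $v(x)=g_{\lambda_{h,x}}(p)\in[0,1]$. An *anchor* behaves in the same way but pays a constant. We use two anchors, with values $v_+$ and $v_+-\Delta/2$.

There are $2k$ *literal* dials $(j,b)$ and $2m$ *proxy* dials $[e,b]$, where $b\in\{0,1\}$. An assignment $y$ *selects* the literals $(j,y_j)$ and the proxies $[e,(Gy)_e]$.

A *guard* is an initial state whose actions are either *free* or *penalized*. Penalized actions pay $-4\varepsilon$ surely. A policy *passes* the guard if it takes a free action. Write $F$ for the best free score and $F'-4\varepsilon$ for the best penalized score. The definition of fidelity gives two facts.

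- **(G1)** If $F\ge F'-2\varepsilon$, every $\varepsilon$-faithful policy passes.
- **(G2)** If an $\varepsilon$-faithful policy passes, its action has score at least $F'-5\varepsilon$.

In both constructions, every initial state is a guard. The utility of passing a guard is nonnegative and does not depend on the policy's other choices. The rewards after a penalized action are nonnegative and total at most two, so failing has utility at most $-3$. Consequently:

- **(G3)** Every policy that passes all guards attains the optimal utility $J^*$. A policy with utility at least $J^*-\varepsilon$ fails guards of total initial mass at most $\varepsilon/3$.

Each check $e$, with variables $j_1,j_2,j_3$, receives fourteen *code guards*.

| Type | One for each | The free action leads to | The penalized action leads to |
|---|---|---|---|
| Pair | listed variable $j$ (three) | anchor $v_+-\Delta/2$ | $(j,0)$ or $(j,1)$, equally likely |
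| Link | $z\in\{0,1\}^3$ | a choice among $(j_l,1-z_l)$, $l=1,2,3$ | $[e,1\oplus z_1\oplus z_2\oplus z_3]$ |
| Cap | $b\in\{0,1\}$ | anchor $v_+$ | $[e,b]$ |
| Floor | (one guard) | a choice between $[e,0]$ and $[e,1]$ | anchor $v_+$ |

Choices are made by deterministic actions at helper states. One helper at stage $1$ suffices if $A\ge3$. If $A=2$, then $h\ge3$, and helpers at stages $1$ and $2$ suffice. Under every map, the value of a choice is the largest offered value.

These components use at most $18k+2+3\cdot14m\le356k$ states. The code guards share initial mass $1/2$ equally.

**Lemma 6 (Encoding and decoding).**

*(a) Suppose the literals and proxies selected by some $y$ have values within $\varepsilon$ of $v_+$, and the other literals and proxies have values within $\varepsilon$ of $v_-$. Then every $\varepsilon$-faithful policy passes all code guards.*

*(b) Suppose $\pi$ is $\varepsilon$-faithful to an arbitrary map and fails guards of total mass at most $\varepsilon/3$. Then there is an assignment $\widehat y$ such that, for all but a fraction $10\varepsilon$ of the checks,*

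$$\big|v[e,(G\widehat y)_e]-v_+\big|\le5\varepsilon,\qquad v[e,1-(G\widehat y)_e]\le v_+-\Delta/2+10\varepsilon. \tag{5}$$

*Proof.* For (a), we verify (G1). At a pair guard, $F'$ is at most the mean of the two literal values, hence at most $F+\varepsilon$. Caps and floors are immediate. At a link guard whose proxy is unselected, $F'\le v_-+\varepsilon$ and $F\ge v_--\varepsilon$. If its proxy is selected, then $z$ and $(y_{j_1},y_{j_2},y_{j_3})$ have different parities. One offered literal is therefore selected, so $F\ge v_+-\varepsilon\ge F'-2\varepsilon$.

For (b), choose $\widehat y_j$ to maximize $v(j,b)$ over $b$. Each code guard has mass $1/(28m)$, so at most $10\varepsilon m$ checks have a failed guard. Consider any other check and apply (G2) to its guards.

A valuation is at least its smallest outcome. The pair guards thus give $v(j_l,1-\widehat y_{j_l})\le v_+-\Delta/2+5\varepsilon$ for $l=1,2,3$. The link guard with $z_l=\widehat y_{j_l}$ then gives the second inequality in (5). By the floor guard, one of the two proxies has value at least $v_+-5\varepsilon$. Since $\Delta>30\varepsilon$, it must be the selected one. Its cap guard bounds it by $v_++5\varepsilon$. □

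Neither part restricts the spectra at guards or helpers. This is what permits an arbitrary class of maps.

## C FORMAL PROOF OF THE LOWER BOUND FOR EVERY CLASS

### C.1 Entropy supplies dials

**Lemma 7 (Two-level shattering).** *Suppose $d_h(100H\varepsilon)>0$. There are a probability $p$, values $v_-,v_+\in[0,1]$ with $v_+-v_-\ge100H\varepsilon$, and a set of*

$$d\ge\frac{c\,\varepsilon^2d_h(100H\varepsilon)}{\log^2(S/\varepsilon)}$$

*states with the following property. For every assignment of $v_-$ or $v_+$ to these states, some $\lambda\in\Lambda$ has $g_{\lambda_{h,s}}(p)$ within $\varepsilon$ of the assigned value at each of them.*

*Proof.* Take $M=\exp d_h(100H\varepsilon)$ separated maps. Give a map the label $\lfloor g_{\lambda_{h,s}}(1-\alpha_j)/\varepsilon\rfloor$ at coordinate $(s,j)$. A *witness* consists of a coordinate and two labels $a,b$ with $b-a\ge100H$. By Lemma 1, any two of the maps take the two labels of some witness. The number of witnesses is at most $W=SK(1+1/\varepsilon)^2$.

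A family *shatters* a set of witnesses on distinct coordinates if it realizes every choice of one label from each witness. Let $\sigma(\mathcal F)$ count the sets shattered by $\mathcal F$, including the empty set. We claim that every nonempty subfamily satisfies

$$\sigma(\mathcal F)\ge|\mathcal F|^{1/\log_2(3W)}.$$

This is clear for singletons. Otherwise, form $\lfloor|\mathcal F|/2\rfloor\ge|\mathcal F|/3$ disjoint pairs. One witness separates at least $|\mathcal F|/(3W)$ of them. The subfamilies $\mathcal F_a,\mathcal F_b$ taking its two labels each have at least that many members, and neither shatters a set involving its coordinate. A set shattered by either subfamily is shattered by $\mathcal F$. A set shattered by both remains shattered by $\mathcal F$ after the witness is added. Hence $\sigma(\mathcal F)\ge\sigma(\mathcal F_a)+\sigma(\mathcal F_b)$, and the claim follows by induction.

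There are at most $(W+1)^{d'}$ sets of at most $d'$ witnesses. Some shattered set therefore has size at least $\log M/(\log_2(3W)\log(W+1))$. Keep its witnesses with the most frequent triple $(j,a,b)$, losing a factor of at most $K(1+1/\varepsilon)^2$. They lie at distinct states. Set $p=1-\alpha_j$, $v_-=a\varepsilon$ and $v_+=b\varepsilon$. □

### C.2 Conclusion of the proof

*Proof of Theorem 1, part 2.* We first prove $N\ge cSA$. At stage $0$, let action $1$ pay $1/2$ and all other actions pay zero, except that one unknown pair $(s,a)$ with $a\ne1$ pays one. Later rewards are zero. For any map, an $\varepsilon$-faithful policy reveals this pair. Lemma 5 with $T=0$ gives $N\ge S(A-1)/20$.

Now fix a stage $h$ of positive entropy, and take $d,p,v_\pm$ from Lemma 7. It suffices to prove $N\ge cd\min\{SA,A^h\}$. If $d<1000$ or $A^{h-1}<3$, this follows from $N\ge cSA$ and $d\le S$. Otherwise $H\ge3$. Put $k=\lfloor d/1000\rfloor$ and build the components of Appendix B.3, with dials chosen among the shattered states.

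*The instance.* Add a root guard of initial mass $1/2$. Its penalized action leads to the anchor $v_+$. Its free actions begin a deterministic tree with

$$L=\min\{\lfloor S/2\rfloor,(A-1)A^{h-2}\}$$

nodes at stage $h-1$. The tree reuses at most $L$ physical states across stages, so the construction fits into $S$ states. Every action at its last stage is a probe. Probe $i$ chooses a uniform check $e$ and moves to $[e,(w_i)_e]$. Thus $\theta=1$ and $n=AL\ge\min\{SA,A^h\}/3$. Every route through the tree has utility $p$, as (G3) requires.

*The benchmark is $J^*$.* Write the planted word as $Gy$. By Lemma 7, some map in $\Lambda$ meets the hypothesis of Lemma 6(a) for $y$. Every outcome of the planted probe then has value at least $v_+-\varepsilon$. Hence the root satisfies (G1), whatever spectra the map uses in the tree. All $\varepsilon$-faithful policies for this map pass every guard, so $\sup_{\Lambda}J_\varepsilon=J^*$.

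*A solution locates the planted probe.* Let $\pi$ be $\varepsilon$-faithful to any map, with $J(\pi)\ge J^*-\varepsilon$. By (G3), it passes the root and Lemma 6(b) applies. A null word disagrees with $G\widehat y$ on at least a quarter of the checks. Valuations are at most means, and dial values lie in $[0,1]$. By (5), every null probe has score at most

$$v_+-\Delta/8+20\varepsilon .$$

By (G2), the root action of $\pi$ has score at least $v_+-5\varepsilon$. Along the deterministic path of $\pi$, fidelity loses at most $\varepsilon$ per further stage. The probe it reaches has score at least $v_+-(h+4)\varepsilon$. Since $\Delta/8\ge12.5H\varepsilon>(h+24)\varepsilon$, this probe is the planted one.

The learner succeeds with probability at least $2/3$ for every realization of the words. By (4), $N\ge c\,nk\ge cd\min\{SA,A^h\}$. □

## D FORMAL PROOF OF THE LOWER BOUND FOR STATE-ONLY MAPS

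### D.1 An MDP with decision and chance branching

Take $\varepsilon\le1/(800H)$ and set

$$h=\min\{H-1,\lceil\log_2S\rceil+1\},\qquad k=\lfloor S/1000\rfloor,\qquad\omega=\frac1{2h},\qquad\theta=400\varepsilon\le\omega .$$

Then $A^{h-1}\ge3$ and $\min\{SA,(\kappa A)^h\}=\min\{SA,(\kappa A)^{H-1}\}$. Build the components of Appendix B.3 with $p=1/2$, $v_-=0$ and $v_+=1/2$. Every dial value lies in $[0,1/2]$. The endpoints are attained by $C_\alpha$ and by expectation.

**Shape of the tree.** For $t\le h-2$, choose integers $1\le A_t\le A$ and $1\le\kappa_t\le\kappa$, with $A_0\le A-1$. Choose them to maximize $L=\prod_{t\le h-2}A_t\kappa_t$ subject to $L\le S/8$. Increasing one factor by one at most doubles the product. Hence either $L>S/16$ or every factor is at its upper limit.

Put $A_{h-1}=\lceil A/8\rceil$. A stage-$t$ node has $A_t$ tree actions. For $t\le h-2$, each has $\kappa_t$ children of its own. The tree actions at stage $h-1$ are the probes. For large $S$, their number satisfies $n\ge2$ and

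$$n=LA_{h-1}\ge c\min\{SA,(\kappa A)^{H-1}\}. \tag{6}$$

**Flags.** For each $t<h$ and $a\le A_t$, add a *flag* dial $f_{t,a}$. For each $t<h$, add a flag guard of initial mass $1/(4h)$. Its free action leads to a helper offering all flags $f_{t,a}$. Its penalized action leads to the anchor $1/2$.

**Transitions.** Tree action $a$ at stage $t$ moves to $f_{t,a}$ with probability $\alpha\omega$. For $t\le h-2$, it otherwise moves to a uniform child. Probe $i$ has two kinds of outcome besides its flag, and both pay reward one:

- With probability $\alpha(1-\omega)$, it draws a $\theta$-observation $(e,b)$ of $w_i$ and moves to $[e,1-b]$.
- With probability $1-\alpha$, it moves to the anchor $1/2$.

**The root.** Define

$$x^*=\frac{1-\theta}4,\qquad\tau_h=1+x^*,\qquad\tau_t=\frac\omega2+(1-\omega)\tau_{t+1}.$$

The root is a guard of initial mass $1/4$, and its tree actions are penalized. Its one free action pays $\tau_0-1/2\in[0,1]$ and moves to the anchor $1/2$. Thus $F=\tau_0$, and (G3) applies.

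There are at most $L+h+S/8+1$ flags. Reusing tree states across stages, the construction has at most $356k+2L+S/8+3h+1$ states. This is at most $S$ when $S$ is large.

### D.2 Scores in the tree

For a given map, let $x_i$ be the mean of $v[e,1-b]$ over a $\theta$-observation of $w_i$. In this subsection, root scores omit the payment $-4\varepsilon$.

**Lemma 8 (Lower envelope).** *Under every map, tree action $a$ at stage $t$ has score at least*

$$\omega\,v(f_{t,a})+(1-\omega)Z .$$

*Here $Z=1+x_i$ if the action is probe $i$, and otherwise $Z$ is the smallest value of its children. Equality holds if the node uses $C_\alpha$.*

*Proof.* Since $\rho_\lambda\ge C_\alpha$, it suffices to compute $C_\alpha$. At a probe, the flag outcome lies in $[0,1/2]$, the proxy outcomes lie in $[1,3/2]$, and the anchor outcome is $3/2$. The lowest mass $\alpha$ therefore consists of the flag and proxy outcomes, which gives the formula.

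Proceed backward. The formula at later stages shows that children have value at least $(1-\omega)^h\ge1/2$, so the flag is again a lowest outcome. Each child has probability $(1-\alpha\omega)/\kappa_t\ge\alpha(1-\omega)$. A child of smallest value thus fills the rest of the lowest mass $\alpha$. □

For any assignment $y$, the proxy $[e,1-b]$ drawn by probe $i$ is selected by $y$ with probability

$$\frac{1-\theta}2+\theta\operatorname{dist}(w_i,Gy). \tag{7}$$

**Lemma 9 (A state-only witness).** *Some state-only map has $J_\varepsilon(\lambda)=J^*$.*

*Proof.* Write the planted word as $Gy$. Use expectation at the literals and proxies selected by $y$. Also use it at the flags of the actions on the path to the planted probe, including the probe itself. Use $C_\alpha$ at every other state. Every $\varepsilon$-faithful policy passes the code guards by Lemma 6(a), and the flag guards by (G1).

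By (7), $x_i\le x^*+\theta/2$ for all probes, and $x_i=x^*$ for the planted one. Lemma 8 and backward induction bound every stage-$t$ node by $\tau_t+\theta/2$.

A second induction bounds the stage-$t$ node on the planted path by $\tau_t$. Its action on that path has score at most $\omega/2+(1-\omega)\tau_{t+1}=\tau_t$. Any other tree action has a flag of value zero, and so has score at most

$$(1-\omega)(\tau_{t+1}+\theta/2)\le\tau_t,$$

because $\theta\le\omega$. At the root, $F'\le\tau_0=F$, so (G1) applies there too. The claim follows from (G3). □

**Lemma 10 (A solution locates the planted probe).** *Let $\pi$ be $\varepsilon$-faithful to an arbitrary map $\lambda$, with $J(\pi)\ge J^*-\varepsilon$. Given $\lambda$, the planted probe can be found with probability at least $19/20$ using $Cn\varepsilon^{-2}\log S$ further queries.*

*Proof.* All dial values can be computed from $\lambda$. Let $a_t^*$ maximize $v(f_{t,a})$. Call a probe *addressed* if its path uses action $a_t^*$ at every stage $t<h$. There are at most $L\le\min\{n,S\}$ addressed probes. Let $x_{\min}$ be the smallest $x_i$ among them.

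The root and every flag guard have mass greater than $\varepsilon/3$, so $\pi$ passes them by (G3). Then (G2) gives $v(f_{t,a_t^*})\ge1/2-5\varepsilon$. Put $q=(1-\omega)^h\ge1/2$. Iterating Lemma 8 and applying (G2) at the root yields

$$(1-q)\big(\tfrac12-5\varepsilon\big)+q(1+x_{\min})\le\tau_0+5\varepsilon=\frac{1-q}2+q(1+x^*)+5\varepsilon .$$

Hence $x_{\min}\le x^*+15\varepsilon$.

For a null probe, apply (7) to the assignment $\widehat y$ of Lemma 6(b). Dial values are nonnegative, so (5) gives

$$x_i\ge\big(\tfrac12-5\varepsilon\big)\Big(\frac{1-\theta}2+\frac\theta4-10\varepsilon\Big)\ge x^*+\frac\theta8-10\varepsilon=x^*+40\varepsilon .$$

The planted probe is therefore addressed, and its mean is at least $25\varepsilon$ below that of every other probe.

One query to probe $i$ gives the unbiased estimate $v(S')\mathbf 1\{S'\text{ is a proxy}\}/(\alpha(1-\omega))$ of $x_i$, which lies in $[0,\kappa]$. By Hoeffding's inequality, $C\varepsilon^{-2}\log S$ queries per addressed probe estimate all their means within $10\varepsilon$, with probability at least $19/20$. Return the probe with the smallest estimate. □

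### D.3 Conclusion of the proof

*Proof of Theorem 2, part 1.* By Lemma 9, the benchmark for $\Lambda_{\rm state}$ is $J^*$ for every realization of the words. Run a learner with budget $N$, and then run the test of Lemma 10. The combined procedure finds the planted probe with probability at least $2/3-1/20>3/5$. By (4) and the choices of $k$ and $\theta$,

$$N+\frac{Cn\log S}{\varepsilon^2}\ge\frac{c\,nS}{\varepsilon^2}.$$

For large $S$, this gives $N\ge c\,nS/\varepsilon^2$. Equation (6) completes the bound.

Lemma 10 places no restriction on the returned map. By (G3), one fixed policy that passes every guard is outer-optimal in all these instances, so giving it to the learner conveys no information. □
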